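\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remarks}[theorem]{Remarks}
\renewcommand{\qedsymbol}{$\blacksquare$}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\begin{center}
{\LARGE\bf A short proof and a correction of an inversion formula for infinite
convolutions of exponential laws}\\[.4cm]
Claude. Autonomous unpublished manuscript
\end{center}

\hrule
\bigskip

\noindent{\bf Abstract.}
Let $g$ and $h$ be entire functions of order less than one, with $g(0)=h(0)=1$, whose zeros
$a_k<b_k$ are simple and positive. Ferreiro-Castilla and Utzet stated that the law with
characteristic function $h(it)/g(it)$ has density $-\sum_k h(a_k)e^{-a_kx}/g'(a_k)$ on
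$(0,\infty)$. We give a short proof of this formula under the same hypotheses, provided that terms
coming from very close zeros are added together first. Without grouping, the formula holds wherever
the series converges. It converges for all $x>0$ if eventually $a_{k+1}-a_k\ge\exp(-a_k^\beta)$,
where $0<\beta<1-\rho$ and $\rho$ is the order of $g$. An example shows that the original statement
is false without grouping, and that the bound $1-\rho$ is sharp.

\medskip
\noindent{\bf Keywords:} characteristic functions, entire functions, Dirichlet series, grouping of
terms.

\bigskip
\hrule

\section{Introduction}

The density of a sum of independent exponential variables can often be read off from the poles of
its characteristic function. Take the exit time of a Brownian motion from $(-1,1)$. Its
characteristic function is $1/\cos\sqrt{2it}$, and each zero of $\cos\sqrt{2z}$ contributes one
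term to its density
$$
\sum_{k=1}^\infty(-1)^{k+1}\pi\big(k-\tfrac12\big)\,e^{-\pi^2(k-1/2)^2x/2},\qquad x>0 .
$$
Take next the sum of just two exponential variables, with parameters $a$ and $a+\eta$. Its density
is
$$
\frac{a(a+\eta)}{\eta}\,e^{-ax}-\frac{a(a+\eta)}{\eta}\,e^{-(a+\eta)x},\qquad x>0 .
$$
In the first example the poles are far apart and the terms can be estimated one at a time. In the
second, both terms blow up as $\eta\to0$ while their sum stays bounded, so they should be estimated
together.

Ferreiro-Castilla and Utzet \cite{FU} consider entire functions $g$ and $h$ of order in $(0,1)$,
with $g(0)=h(0)=1$, whose zeros $a_1<a_2<\cdots$ and $b_1<b_2<\cdots$ are simple and positive and
satisfy $a_k<b_k$. Their main theorem \cite[Theorem 4.1]{FU} asserts that the law with
characteristic function $h(it)/g(it)$ is absolutely continuous on $(0,\infty)$, with density
\begin{equation}\label{series}
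f(x)=-\sum_{k=1}^\infty\frac{h(a_k)}{g'(a_k)}\,e^{-a_kx},\qquad x>0 .
\end{equation}
Their argument computes the finite convolutions explicitly and integrates $e^{-xz}h(z)/g(z)$ over
growing sectors, with the help of two minimum modulus theorems. It then obtains absolute convergence
from the theory of Dirichlet series and Jensen's formula, and passes to the limit in the
distribution functions by a monotonicity property of the coefficients. Earlier, in his work on
diffusion hitting times, Kent \cite{Kent80} had obtained such expansions under a growth condition on
the coefficients.

The statement in \cite{FU} needs a correction. The contour argument of \cite[Lemma 3.1]{FU} controls
only a subsequence of the partial sums, and the hypotheses allow the phenomenon of our second
example to occur infinitely often. In fact the series (\ref{series}) can diverge at every $x>0$
(Proposition \ref{counter}).

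The purpose of this paper is to prove the corrected theorem by a much shorter route, with no
additional hypothesis on $g$ or $h$. Let $\rho$ be the order of $g$ and fix $0<\beta<1-\rho$. Put
the terms $k$ and $k+1$ of (\ref{series}) in the same parenthesis when
$a_{k+1}-a_k<\exp(-a_k^\beta)$. Theorem \ref{main} says that the law is absolutely continuous on
$(0,\infty)$ and that the series of parentheses converges to its density, absolutely and uniformly
away from the origin. It follows that (\ref{series}) is true as written at every point where it
converges, and at all $x>0$ if only finitely many gaps are that small.

The proof consists in drawing one circle around each group of zeros and applying Cauchy's estimate
on it to the \emph{finite} products that approximate $h/g$. A crude bound on each factor is enough.
As the result does not depend on the number of factors, a single inequality both proves that the
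series converges and identifies its sum. Apart from the residue theorem, we need only Hadamard's
factorization theorem and the continuity and uniqueness theorems for characteristic functions.

Several of the ideas are borrowed. The factorization in Section \ref{sec2} and the plan of
approximating by finite products are taken from \cite{FU}; see also Kent \cite{Kent80} and Schilling
{\it et al.} \cite[Chapter 9]{SSV}. Grouping the terms with close exponents is a classical device
for Dirichlet series (see Bernstein \cite{Ber} and Schwartz \cite{Sch}), and a threshold of the same
exponential form appears in Lidskii's summation method for root vector expansions \cite{Lid}. The
splitting of the factors in Lemma \ref{bound} is the usual one for canonical products (see
Titchmarsh \cite[Chapter VIII]{Tit}). No theorem on grouped series is used below. The companion
results of \cite{FU} on Laplace densities are not treated here.

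Section \ref{sec2} constructs the law, Section \ref{sec3} contains the estimate and Section
\ref{sec4} the theorem. Section \ref{sec5} gives one example that needs no parentheses and one that
cannot do without them.

\section{Construction of the probability measure}\label{sec2}

We work throughout under the following hypothesis. It covers that of \cite[Theorem 4.1]{FU} and the
case $h\equiv1$ of \cite[Remark 4.2]{FU}.

\begin{itemize}
\item[\bf (H)] The function $g$ is entire of order $\rho<1$, $g(0)=1$, and its zeros are simple and
form an infinite sequence $0<a_1<a_2<\cdots$. Either $h\equiv1$, in which case we put $b_k=\infty$,
or $h$ is entire of order less than one, $h(0)=1$, and its zeros, listed with multiplicity, are real
numbers $b_k>a_k$, $k\ge1$.
\end{itemize}

For functions of order less than one, Hadamard's theorem (see \cite[Chapter VIII]{Tit}) gives
$g(z)=\prod_k(1-z/a_k)$ and $h(z)=\prod_k(1-z/b_k)$, with locally uniform convergence, and
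$$
A_\alpha:=\sum_{k=1}^\infty a_k^{-\alpha}<\infty\qquad\text{for every }\alpha>\rho .
$$
Write $q_k=1-a_k/b_k\in(0,1]$ and
\begin{equation}\label{factor}
m_k(z)=\frac{1-z/b_k}{1-z/a_k}=1+\frac{q_kz}{a_k-z},\qquad
M_n(z)=\prod_{k=1}^n m_k(z),\quad 1\le n\le\infty ,
\end{equation}
so that $M_\infty=h/g$.

\begin{proposition}\label{exist}
For finite $n$, $M_n(it)$ is the characteristic function of a probability measure $\mu_n$ on
$[0,\infty)$. These measures converge weakly to a probability measure $\mu$ on $[0,\infty)$ with
characteristic function $h(it)/g(it)$.
\end{proposition}

\begin{proof}
The law $(1-q_k)\delta_0+q_k\,\mathcal{E}\mathrm{xp}(a_k)$ has characteristic function $m_k(it)$.
Let $\mu_n$ be the convolution of the first $n$ of these laws and apply L\'evy's continuity theorem.
\end{proof}

\subsection{Density of the finite convolutions}

The function $M_n$ has at most a simple pole at $a_k$. Put $c_{k,n}=-\Res(M_n,a_k)$. This number is
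zero for $k>n$, and by (\ref{factor})
\begin{equation}\label{coef}
c_{k,n}=q_ka_k\prod_{\substack{j=1\\ j\ne k}}^{n}m_j(a_k),\qquad k\le n\le\infty .
\end{equation}
In particular $c_{k,n}\to c_{k,\infty}=-h(a_k)/g'(a_k)$ as $n\to\infty$.

\begin{lemma}\label{finite}
For finite $n$, the restriction of $\mu_n$ to $(0,\infty)$ has density
$f_n(x)=\sum_k c_{k,n}e^{-a_kx}$.
\end{lemma}

\begin{proof}
By partial fractions, $M_n(it)=M_n(\infty)+\sum_k c_{k,n}/(a_k-it)$. This is the Fourier transform
of $M_n(\infty)\delta_0+f_n(x){\bf 1}_{\{x>0\}}\,dx$, and a finite signed measure is determined by
its Fourier transform.
\end{proof}

\section{Fundamental lemmas}\label{sec3}

We first bound all the products $M_n$ at once, away from their poles.

\begin{lemma}\label{bound}
Let $\rho<\alpha<1$ and $r,d>0$. If $|z|\le r$ and $|z-a_k|\ge d$ for all $k$, then
$$
|M_n(z)|\le(e+r/d)^{A_\alpha(2r)^\alpha},\qquad 1\le n\le\infty .
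$$
\end{lemma}

\begin{proof}
By (\ref{factor}), $|m_k(z)|\le1+r/|a_k-z|$. Put $t=2r/a_k$. If $t\ge1$, use $|m_k(z)|\le1+r/d$. If
$t<1$, then $|a_k-z|\ge a_k/2$, and so $|m_k(z)|\le1+t\le e^{t^\alpha}$. In both cases
$|m_k(z)|\le(e+r/d)^{t^\alpha}$. Now multiply over $k$.
\end{proof}

Fix $\beta\in(0,1-\rho)$, and cut the positive integers between $k$ and $k+1$ whenever
\begin{equation}\label{gap}
a_{k+1}-a_k\ge\exp(-a_k^\beta).
\end{equation}
We call the resulting intervals of integers \emph{blocks}. For a block $B$ let
$$
S_{B,n}(x)=\sum_{k\in B}c_{k,n}e^{-a_kx},\qquad v_B=\sup_{k\in B}a_k .
$$

\begin{lemma}\label{block}
Every block is finite. There are constants $K$ and $\gamma<1$ such that all but finitely many blocks
satisfy
\begin{equation}\label{key}
\sup_{1\le n\le\infty}|S_{B,n}(x)|\le\exp\big(Kv_B^{\gamma}-xv_B/2\big)\qquad\text{for all }x>0 .
\end{equation}
\end{lemma}

\begin{proof}
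Choose $\alpha\in(\rho,1-\beta)$, and put $\gamma=\alpha+\beta$ and $A=A_\alpha$. The gaps inside a
block are shorter than $1$, and $ka_k^{-\alpha}\le A$. Hence, for $j\le k$ in the same block,
$$
a_k-a_j\le k\le Aa_k^\alpha .
$$
Since $\alpha<1$ and $a_k\to\infty$, each block $B$ is finite. Its smallest zero $u$ and its largest
zero $v=v_B$ satisfy $u\ge v-Av^\alpha$.

Let $d=\frac12\exp(-v^\beta)$ and let $C$ be the circle with diameter $[u-d,v+d]$. By (\ref{gap}),
the gaps adjacent to $B$ have length at least $2d$. So $C$ encloses exactly the zeros $a_k$ with
$k\in B$. Moreover every zero is at distance at least $d$ from $C$, because the distance from a real
point to $C$ is attained at $u-d$ or at $v+d$. By the residue theorem,
$$
S_{B,n}(x)=-\frac1{2\pi i}\oint_C M_n(z)e^{-xz}\,dz .
$$
For all but finitely many blocks, $[u-d,v+d]\subset[v/2,2v]$. Then the radius of $C$ is at most $v$,
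and on $C$ we have $\operatorname{Re}z\ge v/2$ and $|z|\le2v$. Lemma \ref{bound} with $r=2v$ gives
$$
|S_{B,n}(x)|\le v\,\big(e+4ve^{v^\beta}\big)^{A(4v)^\alpha}\,e^{-xv/2},
$$
and the logarithm of the factor in front of $e^{-xv/2}$ is $O(v^{\gamma})$ as $v\to\infty$.
\end{proof}

\section{Construction of the density}\label{sec4}

\begin{theorem}\label{main}
Assume {\rm(H)} and let $0<\beta<1-\rho$. The law $\mu$ with characteristic function $h(it)/g(it)$
is absolutely continuous on $(0,\infty)$, with the continuous, possibly defective, density
\begin{equation}\label{grouped}
f(x)=-\sum_B\bigg(\sum_{k\in B}\frac{h(a_k)}{g'(a_k)}\,e^{-a_kx}\bigg),\qquad x>0 .
\end{equation}
The sum over the blocks converges absolutely and uniformly on $[x_0,\infty)$ for every $x_0>0$.
Furthermore:
\begin{enumerate}[(a)]
\item at every $x>0$ where the ungrouped series (\ref{series}) converges, its sum is $f(x)$;
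\item if (\ref{gap}) holds for all large $k$, in particular if $\inf_k(a_{k+1}-a_k)>0$, then
(\ref{series}) converges to $f$ absolutely and uniformly on $[x_0,\infty)$ for every $x_0>0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $x_0>0$. For $x\ge x_0$ the right side of (\ref{key}) is at most a constant times $1/v_B$, and
$\sum_B1/v_B\le A_1<\infty$. So the series $f=\sum_BS_{B,\infty}$, which is (\ref{grouped}),
converges absolutely and uniformly on $[x_0,\infty)$, and $f$ is continuous. For each block,
$S_{B,n}\to S_{B,\infty}$ uniformly on $[x_0,\infty)$, since $c_{k,n}\to c_{k,\infty}$. The bound
(\ref{key}) does not depend on $n$, so by dominated convergence $f_n=\sum_BS_{B,n}\to f$ uniformly
on $[x_0,\infty)$. For every continuous $\psi$ with compact support in $(0,\infty)$, Proposition
\ref{exist} and Lemma \ref{finite} now give
$$
\int\psi\,d\mu=\lim_n\int\psi\,d\mu_n=\lim_n\int\psi f_n\,dx=\int\psi f\,dx .
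$$
Thus $f$ is the density of $\mu$ on $(0,\infty)$.

The partial sums of (\ref{grouped}) form a subsequence of those of (\ref{series}), which proves (a).
In case (b), all but finitely many blocks have a single element.
\end{proof}

\begin{remarks}
\hspace{0pt}
\begin{enumerate}[\bf1)]
\item The missing mass is $\mu(\{0\})=\prod_k a_k/b_k$. Indeed, $\mu$ is the law of a sum of
independent non-negative variables, of which the $k$-th vanishes with probability $a_k/b_k$.

\item The bound (\ref{key}) allows us to integrate (\ref{grouped}) block by block, so that
$$
\mu\big((x,\infty)\big)=-\sum_B\bigg(\sum_{k\in B}\frac{h(a_k)}{a_kg'(a_k)}\,e^{-a_kx}\bigg),
\qquad x>0 .
$$

\item Under (H), the ungrouped formula (\ref{series}) holds for all $x>0$ if and only if
$h(a_k)/g'(a_k)=O(e^{\varepsilon a_k})$ for every $\varepsilon>0$. The condition is necessary
because the terms of a convergent series are bounded. It is sufficient by part (a), because
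$\sum_ke^{-\varepsilon a_k}<\infty$ for every $\varepsilon>0$. The convergence is then absolute and
locally uniform. So Theorem \ref{main} yields the statement of \cite{FU} for every pair $g,h$ for
which that statement is true.
\end{enumerate}
\end{remarks}

\section{Examples}\label{sec5}

\subsection{Hitting times of Bessel processes}

Let $\nu\ge0$ and $0<s<1$, and put
$$
g(z)=\Gamma(\nu+1)\,(z/2)^{-\nu/2}J_\nu(\sqrt{2z}),\qquad h(z)=g(s^2z).
$$
Then $h(it)/g(it)$ is the characteristic function of the time that a Bessel process of index $\nu$
needs to go from $s$ to $1$ (see Kent \cite{Kent78}). Both functions have order $1/2$, and
$a_k=j_{\nu,k}^2/2$, where $j_{\nu,k}$ are the positive zeros of $J_\nu$. Since
$j_{\nu,k+1}-j_{\nu,k}\to\pi$, the gaps tend to infinity. Theorem \ref{main}(b) gives the known
density
$$
f(x)=s^{-\nu}\sum_{k=1}^\infty\frac{j_{\nu,k}\,J_\nu(sj_{\nu,k})}{J_{\nu+1}(j_{\nu,k})}\,
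e^{-j_{\nu,k}^2x/2},\qquad x>0 .
$$
This application in \cite[Section 5.2]{FU} is therefore not affected by the correction.

\subsection{A divergent series}

The next result shows that the parentheses in (\ref{grouped}) cannot be removed in general, and that
Theorem \ref{main} fails for every $\beta\ge1-\rho$. We use Borel's theorem that the order of a
canonical product equals the exponent of convergence of its zeros (see \cite[Chapter VIII]{Tit}).

\begin{proposition}\label{counter}
Let $0<\rho<1$ and $\beta\ge1-\rho$. There is a function $g$ of order $\rho$ as in {\rm(H)}, whose
zeros satisfy (\ref{gap}) for all $k$, with the following property. Both for $h(z)=g(z/2)$ and for
$h\equiv1$, the terms of (\ref{series}) are unbounded for every $x\in(0,1)$. If $\beta>1-\rho$, they
are unbounded for every $x>0$.
\end{proposition}

\begin{proof}
Put $N_v=\lceil v^\rho\rceil$ and $\eta_v=\exp(-v^\beta)$. Let $v$ run over the powers of $4$,
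starting so far out that $v\ge16$, $N_v\eta_v\le1$ and $2N_v\le v$ for all of them. As zeros we take
the clusters
$$
v,\ v+\eta_v,\ \dots,\ v+N_v\eta_v ,
$$
each of which lies in $[v,v+1]$. They satisfy (\ref{gap}). The series $\sum_ka_k^{-\alpha}$
converges exactly when $\alpha>\rho$, so $g(z)=\prod_k(1-z/a_k)$ has order $\rho$. Both choices of
$h$ satisfy (H), with $q_k=q$ equal to $1/2$ and $1$ respectively.

Let $a_k=v$ be the first zero of a cluster. By (\ref{coef}),
$$
\left|\frac{h(v)}{g'(v)}\right|=qv\prod_{j\ne k}|m_j(v)|,\qquad
m_j(v)=1+\frac{qv}{a_j-v}=\frac{a_j-(1-q)v}{a_j-v} .
$$
Here $qv\ge1$, and each zero in a later cluster gives a factor at least $1$. Each of the other $N_v$
zeros in the same cluster gives a factor at least $qv/(N_v\eta_v)\ge\exp(v^\beta)$. The earlier
clusters contain $O(v^\rho)$ zeros, all in $[1,v/3]$. For these, $|a_j-(1-q)v|\ge1$, so each gives a
factor at least $1/v$. Therefore
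$$
\log\left|\frac{h(v)}{g'(v)}\,e^{-vx}\right|\ge v^{\rho+\beta}-xv-O(v^\rho\log v).
$$
The right side tends to infinity for $x<1$, and for every $x$ when $\rho+\beta>1$.
\end{proof}

With $h(z)=g(z/2)$ and, for instance, $\rho=1/2$ and $\beta=1$, all the hypotheses of
\cite[Theorem 4.1]{FU} hold, and (\ref{series}) converges at no point of $(0,\infty)$. The density
is still given by (\ref{grouped}), with the blocks defined by any exponent in $(0,1/2)$.

\end{document}
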